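# A Sharp Threshold for Phantom Hubs in Gaussian Graphical Models with Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior mode of a sparse precision matrix under the spike-and-slab Lasso prior, when the $n$ observations carry Gaussian measurement error and the dimension $d$ is much larger than $n$. A mismeasured variable can then act as a latent factor that fits sampling noise, and it appears in the estimate as a hub that does not exist. We find the exact spike scale $v_0$ at which this begins. For an explicit $\kappa\asymp\sqrt d$, one such hub beats every accurate estimate if $1/v_0\le(1-\epsilon)\kappa$. If $1/v_0\ge(1+\epsilon)\kappa$, an estimate with exactly the right graph beats every competitor with at most $cn$ hubs. Hence $\kappa$ is the sharp threshold for graph recovery when few variables are mismeasured, and for every pattern of error variances under a generous bound on the number of edges. A spike narrower by a constant factor gives exact recovery with neither restriction, even for $d$ exponential in a power of $n$.

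## 1 Introduction

Scientists often want to know which variables in a large system interact directly. For Gaussian data, the answer is the pattern of non-zero entries in the precision matrix. Variables with many neighbors, called hubs, draw particular attention; in a gene network they are the natural candidates for regulators. An estimator that can manufacture a hub from noise is therefore a serious concern.

When the dimension exceeds the sample size, the precision matrix is estimated under a sparsity penalty. The BAGUS procedure [6] takes the posterior mode under the spike-and-slab Lasso prior [13]. Its theory for clean data asks that the spike's slope $1/v_0$ exceed a multiple of $\sqrt{n\log d}$. Byrd, Nghiem and McGee [3] add a measurement error layer to this model and keep the same calibration. They fit it with the imputation-regularization algorithm of [8], a stochastic version of EM.

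Other work on contaminated graphical models mostly avoids the likelihood of the observed data. Loh and Wainwright [9, 10] insert a corrected covariance estimate into the clean-data objective and obtain error bounds and support recovery; see also [5]. The observed likelihood is used for missing data in [15]. Shi, Ghosal and Martin [14] transfer posterior contraction rates from clean to contaminated data, but contraction does not determine the support of the mode.

We ask how narrow the spike must be for the posterior mode in the model of [3] to select the right graph. The scale turns out to be $\sqrt d$, and we determine the constant. It is given by a Lasso problem with a pure-noise response, and it is matched by a theorem on exact graph recovery that needs no irrepresentability condition. The mechanism is related to the low-rank effect of latent variables [4]: a single row of small entries buys a rank-one term in the precision matrix of the observations. The main difficulty is to show that many hubs cannot do better by cooperating. We prove that up to $cn$ hubs cannot, and that more than $cn$ sometimes can.

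## 2 The Contaminated Model and Its Posterior

The rows of the $n\times d$ matrix $W$ are independent copies of $w=x+u$, where $x\sim N(0,\Omega_x^{-1})$ and $u\sim N(0,D)$ are independent. The error covariance $D$ is known and diagonal, and some of its diagonal entries may be zero. Its largest entry is $\sigma^2>0$.

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The largest absolute row or column sum is $|||\cdot|||$. Put $\|\Delta\|_{1,2}^2=\sum_j\|\Delta e_j\|_1^2$ and $\ell=\log d$. Let $S$ be the support of $\Omega_x$, including the diagonal.

For a candidate $\Omega\succ0$, define
$$\Theta=(\Omega^{-1}+D)^{-1},\qquad M=(I+D\Omega)^{-1},\qquad A=MD,\qquad \Gamma=(\Omega+\Omega D\Omega)^{-1}.$$
Under $\Omega$, the observation $w$ has precision $\Theta$. The imputation law is $x\mid w\sim N(Mw,A)$, and $\Gamma$ is the covariance of $Mw$. Decorations carry over, so that $\Gamma_x$ belongs to $\Omega_x$ and $M'$ to $\Omega'$. Least squares gives
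$$\operatorname{tr}(W\Theta W^T)=\min\{\operatorname{tr}(X\Omega X^T)+\|U\|_F^2:\ X+UD^{1/2}=W\},\tag{1}$$
with the minimum at $X=WM^T$.

As in [3, 6], each off-diagonal entry has a Laplace slab of scale $v_1$ and weight $\eta$, mixed with a Laplace spike of scale $v_0<v_1$. The diagonal entries are exponential with rate $\tau$, and the prior is restricted to $\mathcal P=\{0\prec\Omega\preceq BI\}$. Up to a constant, minus twice the log posterior of $\Omega$ given $W$ is
$$F(\Omega)=f(\Omega)+\sum_{i\ne j}P(\omega_{ij})+2\tau\operatorname{tr}\Omega,\qquad f(\Omega)=\operatorname{tr}(W\Theta W^T)-n\log\det\Theta,$$
where
$$P(x)=-\log\big\{e^{-L}e^{-|x|/v_1}+(1-e^{-L})e^{-|x|/v_0}\big\},\qquad L=\log\Big(1+\frac{v_1(1-\eta)}{v_0\eta}\Big).$$
A *mode* is a global minimizer of $F$ over $\mathcal P$. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

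## 3 The Hub Threshold

### 3.1 The Critical Spike

Let $g\sim N(0,I_d)$ and $K_t=\{z:\|\Gamma_x^{1/2}z\|_\infty\le t\}$. By convex duality,
$$\operatorname{dist}^2(g,K_t)=\max_q\big\{2g^T\Gamma_x^{1/2}q-q^T\Gamma_xq-2t\|q\|_1\big\}.\tag{2}$$
This is the amount by which a Lasso with design $\Gamma_x^{1/2}$ improves its objective on a pure-noise response. Let $m(t)$ be the expectation of (2), and define
$$\kappa=\sigma\,\max_{t>0}\ t\sqrt{m(t)}.\tag{3}$$

**Assumption 1.** The eigenvalues of $\Omega_x$ lie in a fixed interval $[\underline\omega,\bar\omega]\subset(0,\infty)$. The numbers $\sigma$ and $B$ are fixed, with $B>2\bar\omega+\sigma^{-2}$. Also $d/n\to\infty$ and $\tau=O(n)$.

Under this assumption, $\operatorname{dist}(g,K_t)$ is comparable to the distance from $\Gamma_x^{1/2}g$ to the cube $[-t,t]^d$. Hence $\kappa\asymp\sqrt d$, and a maximizer in (3) has $t\asymp1$ and $m(t)\asymp d$. Note that $\kappa$ does not involve $n$.

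### 3.2 Inconsistency Below the Threshold

**Theorem 1.** *Let Assumption 1 hold, fix $\epsilon\in(0,1)$, and suppose $1/v_0\le(1-\epsilon)\kappa$. There is a constant $\delta>0$ such that the following holds with high probability. Every $\Omega$ with $\|\Omega-\Omega_x\|\le\delta$ can be changed in one row and column, within $\mathcal P$, so that $F$ decreases by at least $\delta d$. In particular, every mode has spectral error greater than $\delta$.*

The theorem allows any graph, any $v_1$ and any $\eta$, and a single mismeasured variable is enough. It covers the clean-data calibration $1/v_0\asymp\sqrt{n\log d}$ whenever $d/(n\log d)\to\infty$.

### 3.3 Variable Selection Above the Threshold

**Assumption 2.**

(a) $n\ge\ell^{10}$ and $d\ge n\ell^{10}$.

(b) The true graph has bounded degree, and $|||\Omega_x^{-1}|||$ and $|||A_x|||$ are bounded. There is a constant $C$ with $\|E\|_\infty\le C\|(\Gamma_xE\Gamma_x)_S\|_\infty$ for all symmetric $E$ supported on $S$.

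(c) $1/v_1+\tau=O(\sqrt{n\ell})$, $L/\ell\to\infty$ and $L\le\ell^2$. The smallest edge magnitude $\omega_{\min}$ satisfies $n\omega_{\min}^2/L\to\infty$.

Part (b) adapts the bounds on $M_\Sigma$ and $M_\Gamma$ in [3, 6] to the contaminated likelihood. It follows from Assumption 1 when the connected components have bounded size, as in the grouped design simulated in [3]. In part (c), $L$ is set through $\eta$, and $L/\ell$ may diverge arbitrarily slowly.

Put $\rho(x)=\min(|x|/v_0,L)$ and $h=d/\ell^6$. Call $j$ a *phantom hub* of $\Omega$ if
$$\sum_{i:\,(i,j)\notin S}\rho(\omega_{ij})\ge h.$$
Such a vertex has at least $d/\ell^8$ false edges.

**Theorem 2.** *Let Assumptions 1 and 2 hold, fix $\epsilon\in(0,1)$, and suppose $1/v_0\ge\epsilon\kappa$. There are constants $c,C,C_0>0$ such that, with high probability, some $\tilde\Omega\in\mathcal P$ has support exactly $S$, satisfies $\|\tilde\Omega-\Omega_x\|\le C\sqrt{\ell/n}$, and has the following properties.*

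*(a) It is the unique minimizer of $F$ among matrices in $\mathcal P$ with no phantom hub.*

*(b) If $1/v_0\ge(1+\epsilon)\kappa$, it is the unique minimizer among matrices in $\mathcal P$ with at most $cn$ phantom hubs.*

*(c) If $1/v_0\ge(1+\epsilon)\kappa$ and the $n$ largest error variances sum to at most $n/\ell^7$, it is the unique mode.*

*(d) If $1/v_0\ge C_0\kappa$, it is the unique mode.*

Both theorems are proved in the Appendix. Theorem 2 does not use the condition $B<\sqrt{2nv_0}$ imposed in [3, 6]. This is essential, because that condition is incompatible with $1/v_0>\kappa$ in very high dimension.

Priors on graphs are often truncated at a maximal number of edges [2]. With such a truncation, the threshold is sharp for every $D$.

**Corollary 3.** *Let Assumptions 1 and 2 hold. Let $\hat\Omega$ minimize $F$ over the matrices in $\mathcal P$ with at most $N$ edges, where $|S|+d\le N\le nd/\ell^9$. With high probability:*

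- *if $1/v_0\ge(1+\epsilon)\kappa$, then $\hat\Omega$ has exactly the true graph;*
- *if $\epsilon\kappa\le1/v_0\le(1-\epsilon)\kappa$, then $\hat\Omega$ has a phantom hub.*

*The same holds with no bound on the edges if the $n$ largest error variances sum to at most $n/\ell^7$.*

*Proof.* A matrix with at most $N$ edges has at most $2n/\ell$ phantom hubs. So the first claim follows from Theorem 2(b), or from (c) in the unrestricted case. For the second claim, Theorem 1 improves on $\tilde\Omega$ by adding fewer than $d$ edges. By Theorem 2(a), $\hat\Omega$ must then have a phantom hub. ∎

## 4 Equal Contamination of Independent Variables

The simulations in [3] give each variable the same noise-to-signal ratio $\gamma$. The simplest such model is $\Omega_x=I$ with $D=\gamma I$. Let $m_1(u)=\mathbb E(|g_1|-u)_+^2$. Then (3) becomes
$$\kappa=\sqrt{\frac{\gamma d}{1+\gamma}}\ \max_{u>0}u\sqrt{m_1(u)}\approx0.39\sqrt{\frac{\gamma d}{1+\gamma}}.$$
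The maximizer is $u\approx0.92$, and the hub built in the proof of Theorem 1 is joined to a little over a third of all variables.

For a rough sense of scale, take $\gamma=1$ and the dimensions of the microarray study in [3] before filtering, $n=144$ and $d=22283$. Then $\kappa\approx41$, while $\sqrt{n\log d}\approx38$.

This model also shows that the bound $cn$ in Theorem 2(b) cannot be removed.

**Proposition 4.** *Let $\Omega_x=I$ and $D=\gamma I$ with $\gamma\ne1/2$, and let Assumptions 1 and 2 hold. For all small fixed $\epsilon>0$, if $1/v_0=(1+\epsilon)\kappa$, then with high probability every mode has more than $cn$ phantom hubs.*

*Proof.* Let $u$ be the maximizer above and write $m_1=m_1(u)$, $s^2=1+\gamma$ and $r^2=\gamma dm_1$, so that $\kappa=ru/s$. Stationarity in $u$ gives $u\,\mathbb E(|g_1|-u)_+=m_1$. Hence $\mathbb E\min(|g_1|,u)^2=1-3m_1$.

Split $x=(x_1,x_2)$ with $x_1\in\mathbb R^n$. Let $Z$ consist of the last $d-n$ columns of $W/s$, soft-thresholded at $u$. For constants $\alpha,\beta>0$, define $\Omega$ by
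$$x^T\Omega x=\alpha\|x_1\|^2+\beta\|x_2-(s/r)Z^Tx_1\|^2 .$$
The entries of $Z$ are independent, centered and sub-Gaussian, and $d/n\to\infty$. So $\|Z\|^2=(1+o_P(1))dm_1$, and $\|\Omega\|\le\alpha+\beta(2+1/\gamma)+o_P(1)$. Thus $\Omega\in\mathcal P$ with high probability if $\alpha$ is small and $\beta$ is near 1.

In (1), take the first $n$ columns of $X$ to be $rI_n$ and minimize over the others. For the penalty, use $P(x)\le|x|/v_0$; the leading $n\times n$ block costs $O(n^{3/2}\sqrt d)=o(nd)$. For the determinant, note that $\Omega-\beta I$ has rank at most $2n$. With $\theta_\beta=\beta/(1+\gamma\beta)$, we obtain
$$\frac{F(\Omega)}{nd}\le\varphi(\beta)+O(\alpha+\epsilon)+o_P(1),\qquad \varphi(\beta)=s^2\theta_\beta(1-3m_1)-\log\theta_\beta+(1+2\beta)m_1 .$$
On the other hand, $F(\tilde\Omega)/(nd)\to1+\log s^2=\varphi(1)$ in probability. Since $\varphi'(1)=m_1(2-3/s^2)\ne0$, some $\beta$ near 1 has $\varphi(\beta)<\varphi(1)$. For small $\alpha$ and $\epsilon$, the matrix $\tilde\Omega$ is therefore not a mode, and Theorem 2(b) gives the claim. ∎

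## 5 Conclusion

Modeling measurement error lets the likelihood use any mismeasured variable as a factor. The spike must be narrow enough to make this unprofitable, and (3) gives the exact break-even point. The slab can keep its usual scale, so the error of the correct mode remains of order $\sqrt{\log d/n}$.

Three limitations should be noted. First, when all variables are noisy and the number of edges is unrestricted, we only place the transition between $\kappa$ and $C_0\kappa$; Proposition 4 shows that it can exceed $\kappa$. Second, edges here are non-zero entries of the estimate. The false entries in our construction are typically of size $d^{-1/2}$, so thresholding the inclusion probabilities can hide them even though the matrix is wrong in spectral norm. Third, the results concern global modes. They do not assert that a finite run of the algorithm in [3] reaches one.

## 6 Appendix

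Constants $c,C$ may change from line to line. They depend only on $\epsilon$ and on the constants in the assumptions. All $o(\cdot)$ terms are uniform over the matrices under consideration.

Direct multiplication gives
$$M=I-A\Omega=\Omega^{-1}\Theta,\qquad \Gamma=\Omega^{-1}-A=M\Theta^{-1}M^T,\qquad M^T\Gamma^{-1}=\Omega,$$
and $A=D^{1/2}(I+D^{1/2}\Omega D^{1/2})^{-1}D^{1/2}\preceq D$. Thus $M$, $M^{-1}$, $A$, $\Theta$ and $\Gamma^{-1}$ have bounded norms on $\mathcal P$. If $\Omega=\Omega_0+\Delta$, the resolvent identity gives
$$M=(I-A\Delta)M_0,\qquad A(I+\Delta A_0)=A_0,\qquad \Theta-\Theta_0=M_0^T\Delta M=M_0^T(\Delta-\Delta A\Delta)M_0.\tag{4}$$
The matrix $G=WM_x^T\Gamma_x^{-1/2}$ has independent standard normal entries. We work on the event $\|G\|+\|W\|\le C\sqrt d$, which has high probability.

### 6.1 Proof of Theorem 1

Order the variables so that $D_{11}=\sigma^2$. Let $t$ attain the maximum in (3), and put $r=\sigma\sqrt{m(t)}$, so that $\kappa=rt$. Let $g^T$ be the first row of $G$, let $\psi(t)$ be the value of (2), and let $q$ be the maximizer.

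Then $\Gamma_x^{1/2}q=g-\operatorname{proj}_{K_t}g$, so $q^T\Gamma_xq=\psi(t)$. Gaussian concentration gives $\psi(t)=m(t)+o_P(d)$, and likewise at $2t$. Using $q$ as a trial vector at $2t$, and noting that $m(2t)\le m(t)/4$, we get
$$2t\|q\|_1\ge\psi(t)-\psi(2t)\ge\tfrac34m(t)-o_P(d).\tag{5}$$
The vector $q$ is an odd Lipschitz function of $g$. Hence $a^Tq=O_P(1)$ for every deterministic $a$ of bounded norm.

Let $z$ be $\Omega_x^{-1}q/r$ with its first coordinate set to zero; that coordinate is $O_P(d^{-1/2})$. Given $\Omega$ within $\delta$ of $\Omega_x$, set
$$T=I-(e_1+z)e_1^T,\qquad\Omega^\sharp=T^T\Omega T+\delta e_1e_1^T.$$
This changes only the first row and column, whose off-diagonal entries become those of $-\Omega z$. Also $\Omega^\sharp\succeq c\delta I$.

Since $TT^T\preceq I+zz^T$ and $\Omega_x^{-1}\preceq(1+\sigma^2\bar\omega)\Gamma_x$,
$$\|\Omega^\sharp\|\le\|\Omega\|+z^T\Omega z+\delta\le2\bar\omega+\sigma^{-2}+C\delta+o_P(1).$$
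So $\Omega^\sharp\in\mathcal P$ with high probability when $\delta$ is small.

Let $y=(r,0,\dots,0)^T\in\mathbb R^n$ and $W'=W-yz^T$. Let $(X',U')$ solve (1) for $(W',\Omega)$. Put $X=X'(I-e_1e_1^T)+y(e_1+z)^T$, and obtain $U$ from $U'$ by replacing its first column with $(We_1-y)/\sigma$. The pair $(X,U)$ is feasible for $W$, and $XT^T=X'(I-e_1e_1^T)$. Therefore
$$\operatorname{tr}(W\Theta^\sharp W^T)\le\operatorname{tr}(W'\Theta W'^T)+\sigma^{-2}\|We_1-y\|^2+\delta r^2+C\|X'\|\,\|X'e_1\|.$$
The second term is $m(t)+o_P(d)$. In the last term, $\|X'\|\le C\sqrt d$ and
$$\|X'e_1\|\le\|WM_x^Te_1\|+r|z^TM_x^Te_1|+C\delta\sqrt d\le C\delta\sqrt d+o_P(\sqrt d).$$
Up to an error $O(\delta d)+o_P(d)$,
$$\operatorname{tr}(W'\Theta W'^T)-\operatorname{tr}(W\Theta W^T)=-2g^T\Gamma_x^{1/2}q+q^T\Gamma_xq=-m(t)-2t\|q\|_1 .$$

Since $0\le P(x)\le|x|/v_0$, the off-diagonal penalty increases by at most
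$$2\|\Omega z\|_1/v_0\le2(1-\epsilon)t\|q\|_1+C\delta d+o_P(d).$$
By (4), $\Theta^\sharp-\Theta$ has rank at most two. So for fixed $\delta$ the determinant term changes by $O(n)$, as does the term in $\tau$. Adding these bounds and using (5),
$$F(\Omega^\sharp)-F(\Omega)\le-\tfrac34\epsilon\,m(t)+C\delta d+o_P(d).$$
As $m(t)\ge cd$, a small $\delta$ completes the proof. ∎

### 6.2 Probabilistic Tools

The first lemma prevents hubs from cooperating. It is a geometric counterpart of Royen's Gaussian correlation inequality [12], and it appears in [17, Corollary 4]. We include a short heat-flow proof of the case we need.

**Lemma 1.** *If $K_1,\dots,K_k$ are closed, convex and symmetric about the origin, and $g$ is standard Gaussian, then*
$$\mathbb E\operatorname{dist}^2\Big(g,\bigcap_jK_j\Big)\le\sum_j\mathbb E\operatorname{dist}^2(g,K_j).$$

*Proof.* Fix $\theta\in(0,1)$. For $s\in[0,1]$, let $\phi_{j,s}(x)=\frac\theta2\mathbb E\operatorname{dist}^2(x+\sqrt s\,g,K_j)$. This function is even. For $s>0$ it is smooth, has Hessian between $0$ and $\theta I$, and satisfies $\partial_s\phi_{j,s}=\frac12\operatorname{tr}\nabla^2\phi_{j,s}$. Define
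$$U_{j,s}(z)=\max_x\big\{\phi_{j,s}(x)-\tfrac12\|x-z\|^2\big\},\qquad\chi_s(x)=\min_z\Big\{\sum_jU_{j,s}(z)+\tfrac12\|x-z\|^2\Big\}.$$

The optimizers are unique, and are smooth for $s>0$ by the implicit function theorem. At corresponding points, $Q_j=\nabla^2U_{j,s}$ equals $(I-\nabla^2\phi_{j,s})^{-1}-I\succeq0$. With $Q=\sum_jQ_j$, we also have $\nabla^2\chi_s=Q(I+Q)^{-1}$. The envelope theorem now gives
$$2\partial_s\chi_s=\sum_j\operatorname{tr}Q_j(I+Q_j)^{-1}\ge\sum_j\operatorname{tr}Q_j(I+Q)^{-1}=\operatorname{tr}\nabla^2\chi_s.$$

Both sides are bounded, so $\mathbb E\chi_s(\sqrt{1-s}\,g)$ is continuous and non-decreasing on $[0,1]$. Hence
$$\mathbb E\chi_0(g)\le\chi_1(0)\le\sum_jU_{j,1}(0)=\sum_j\phi_{j,1}(0).$$
The equality holds because an even concave function is maximized at the origin. Finally, $U_{j,0}=\frac{\theta}{2(1-\theta)}\operatorname{dist}^2(\cdot,K_j)$. So $\chi_0$ increases to $\frac12\operatorname{dist}^2(\cdot,\bigcap_jK_j)$ as $\theta\uparrow1$. ∎

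**Lemma 2.** *Let the $n\times d$ matrix $H$ be an odd function of $G$ that is 1-Lipschitz in Frobenius norm. Suppose its columns lie in a fixed subspace of dimension at most $k$, where $1\le k\le n$. With probability at least $1-e^{-x^2/2}$, every $d\times d$ matrix $\Delta$ satisfies*
$$\|H\Delta\|_F\le C\big(\sqrt k\,\|\Delta\|_F+\sqrt\ell\,\|\Delta\|_{1,2}\big)+x\|\Delta\|.$$

*Proof.* For unit vectors $a$ and $b$, the variable $a^THb$ is centered and sub-Gaussian. Let $s=\lceil k/\ell\rceil$. Take nets of the unit vectors in the subspace and of the $s$-sparse unit vectors. A union bound shows that, with probability at least $1/2$, $\|Hb\|\le C\sqrt{s\ell}\,\|b\|$ for all $s$-sparse $b$.

Split a general $b$ into blocks of $s$ coordinates in decreasing order of magnitude. The block norms sum to at most $\|b\|+\|b\|_1/\sqrt s$, so $\|Hb\|\le C(\sqrt k\|b\|+\sqrt\ell\|b\|_1)$. Summing over columns shows that
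$$\sup_{\|\Delta\|\le1}\big\{\|H\Delta\|_F-C(\sqrt k\|\Delta\|_F+\sqrt\ell\|\Delta\|_{1,2})\big\}$$
has median zero. It is 1-Lipschitz in $G$, and Gaussian concentration applies. ∎

Let $\mathcal N(u)$ denote a covering number at radius $u$ in spectral norm.

**Lemma 3.** *For symmetric $d\times d$ matrices:*

*(i) the set $\{\|X\|_{1,2}\le s\}$ has $\int_0^\infty\sqrt{\log\mathcal N(u)}\,du\le Cs\ell^{5/2}$;*

*(ii) the set $\{\|X\|_1\le s\}$ has $\log\mathcal N(u)\le1+Cs\sqrt d/u$.*

*Proof.* (i) We use random sparsification, as in [1]. Let $r_i=\|Xe_i\|_1$ and fix $a>0$. Discard the entries with $r_i+r_j\le a$; they form a matrix of norm at most $a$. Keep each other symmetric pair independently with probability $p_{ij}=\min\{1,|X_{ij}|(r_i+r_j)/a^2\}$, and divide the kept entries by $p_{ij}$.

The errors are centered and bounded by $a$, and their variances sum to at most $a^2$ in each row. The expected number of kept entries is at most $2s^2/a^2$. By the matrix Bernstein inequality [16], $X$ is therefore within $Ca\ell$ of a matrix with at most $Cs^2/a^2$ non-zero entries.

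Rounding those entries gives $\log\mathcal N(u)\le Cs^2\ell^3/u^2$ for $s/d\le u\le s$. For $u<s/d$, use the volume bound $d^2\log(3s/u)$. For $u>s$, one ball suffices. Integration gives (i).

(ii) We adapt the translation proof of the dual Sudakov inequality. Let $\Xi$ be symmetric, with independent Laplace entries of scale $a=cu/\sqrt d$ on and above the diagonal. For small $c$, we have $\|\Xi\|<u/2$ with probability at least $1/2$. Translation by $X$ changes the density by a factor of at least $e^{-s/a}$. The open balls of radius $u/2$ around the points of a $u$-separated set are disjoint, so there are at most $2e^{s/a}$ such points. ∎

We also use Theorem 3.1 of [7], applied to the matrices $I_n\otimes T^T$ and combined with Dudley's bound. Suppose that all $T$ in a set $\mathcal T$ satisfy $\|T\|\le\alpha$ and $\sqrt n\|T\|_F\le\beta$, and that $\int_0^\alpha\sqrt{\log\mathcal N(u)}\,du\le\mathcal J$. Then
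$$\sup_{T\in\mathcal T}\big|\|GT\|_F^2-n\|T\|_F^2\big|\le C(\mathcal J^2+\mathcal J\beta+\alpha\beta)+x,\tag{6}$$
except with probability at most $2\exp\{-c\min(x^2/(\alpha^2(\mathcal J+\beta)^2),\,x/\alpha^2)\}$.

### 6.3 Proof of Theorem 2

Throughout, $v_0\le C/\sqrt d$. Put $\nu=\sqrt{\ell/n}$ and $\xi=M_xW^TWM_x^T/n-\Gamma_x$. With high probability, $\|\xi\|_\infty\le C\nu$, and all columns of $W$ and of $G\Gamma_x^{1/2}$ have norm at most $C\sqrt n$. We work on this event.

The penalty is concave and increasing on $[0,\infty)$, with $P(0)=0$ and $P(Lv_0)\ge L-\log2$. Together with its definition, this gives
$$P(x)\ge(1-o(1))\rho(x),\qquad |x|/v_1\le P(x)\le L+|x|/v_1.\tag{7}$$
Let $\mu=1/v_0-1/v_1\ge c\sqrt d$. For $x>0$ we have $0\le P'(x)-1/v_1\le\mu e^{L-\mu x}$ and $|P''(x)|\le\mu^2e^{L-\mu x}$. By Assumption 2, for large $n$,
$$|P'(x)|\le C\sqrt{n\ell}\quad\text{and}\quad|P''(x)|\le1\qquad\text{whenever }|x|\ge\sqrt{L/n}.\tag{8}$$
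Define
$$R(\Delta)=n\|\Delta\|_F^2+\sum_{(i,j)\notin S}\rho(\Delta_{ij}).$$

**Lemma 4.** *There is $\tilde\Omega=\Omega_x+E\in\mathcal P$ with support $S$ such that $\|E\|_\infty\le C\nu$, $|||\tilde A|||\le C$, and $\tilde\xi=\nabla f(\tilde\Omega)/n$ satisfies $\|\tilde\xi\|_\infty\le C\nu$. Moreover, for a constant $c_1>0$ and every $\Omega=\tilde\Omega+\Delta\in\mathcal P$,*
$$F(\Omega)-F(\tilde\Omega)\ge c_1R(\Delta)-Q(\Delta),\tag{9}$$
*where*
$$Q(\Delta)=n\operatorname{tr}(\tilde\xi\Delta A\Delta)=\|W\tilde M^T\Delta A^{1/2}\|_F^2-n\operatorname{tr}(\tilde\Gamma\Delta A\Delta).$$

*Proof.* We use a fixed point argument, as in [11]. By (4), at $\Omega=\Omega_x+E$,
$$\nabla f(\Omega)/n=(I-AE)(\Gamma_x+\xi)(I-EA)-\Omega^{-1}+A.$$
Let $E$ be symmetric and supported on $S$, with $\|E\|_\infty\le C_1\nu$. Neumann series in the norm $|||\cdot|||$ show that $|||A|||\le C$, and that the right side equals $\xi+\Gamma_xE\Gamma_x+O(\nu^2)$ entrywise. By (8), the penalties contribute at most $C\nu$ to each entry of $(\nabla F)_S/n$, with $C$ independent of $C_1$.

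Let $\mathcal I(E)=(\Gamma_xE\Gamma_x)_S$. For large $C_1$, Assumption 2(b) shows that
$$E\mapsto E-\mathcal I^{-1}\big((\nabla F(\Omega_x+E))_S/n\big)$$
maps the ball into itself. Brouwer's theorem gives a point $\tilde\Omega$ at which $F$ is stationary in the coordinates of $S$. It has the stated bounds and support.

On $\mathcal P$, the function $-\log\det$ is $B^{-2}$-strongly convex, and $\|\Theta-\tilde\Theta\|_F\ge c\|\Delta\|_F$ by (4). Using (4) again,
$$f(\Omega)-f(\tilde\Omega)\ge n\operatorname{tr}(\tilde\xi\Delta)-Q(\Delta)+cn\|\Delta\|_F^2.$$
We combine the linear term with the penalties, entry by entry. On the diagonal they cancel.

On a true edge, stationarity leaves $P(\tilde\omega_{ij}+\Delta_{ij})-P(\tilde\omega_{ij})-P'(\tilde\omega_{ij})\Delta_{ij}$. If $|\Delta_{ij}|\le\omega_{\min}/2$, this is at least $-\Delta_{ij}^2$ by (8). Otherwise it is at least $-L-C\sqrt{n\ell}|\Delta_{ij}|$ by (7) and (8). In both cases it is at least $-o(n)\Delta_{ij}^2$.

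Off $S$, the linear term has magnitude at most $C\sqrt{n\ell}|\Delta_{ij}|$. If $|\Delta_{ij}|\le Lv_0$, this is $o(1)\rho(\Delta_{ij})$. Otherwise $\rho(\Delta_{ij})=L$, and the term is at most $C\sqrt{\ell/L}\,(n\Delta_{ij}^2+L)$. With (7), this proves (9). ∎

**Lemma 5.** *With high probability, $Q(\Delta)\le o(1)R(\Delta)$ for all $\Omega=\tilde\Omega+\Delta\in\mathcal P$ with no phantom hub. If $v_0\sqrt d\le1$, then also $Q(\Delta)\le\{C(v_0\sqrt d)^{1/2}+o(1)\}R(\Delta)$ for all $\Omega\in\mathcal P$.*

*Proof.* Write $R=R(\Delta)$ and $\Delta=\Delta_0+\Delta_1+\Delta_2$. Here $\Delta_0$ is the part on $S$, while $\Delta_1$ holds the other entries of magnitude at most $Lv_0$, and $\Delta_2$ holds the rest. Then $\Delta_2$ has at most $R/L$ non-zero entries. Since each column of $\Delta$ has norm at most $B$,
$$\|\Delta_0\|_{1,2}^2\le CR/n,\qquad\|\Delta_1\|_1\le v_0R,\qquad\|\Delta_2\|_{1,2}^2\le B^2R/L.$$
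If there is no phantom hub, then $\|\Delta_1\|_{1,2}^2\le v_0^2hR$, and so
$$\|\Delta_0+\Delta_1\|_{1,2}^2\le CR/\ell^6,\qquad\ell\|\Delta\|_{1,2}^2=o(R).\tag{10}$$

*Small $R$.* If $R<L$, then $\Delta_2=0$ and $|||\Delta|||=o(1)$. By (4), $|||A|||\le C$. Hence
$$|Q(\Delta)|\le C\sqrt{n\ell}\,\|\Delta\|_{1,2}^2\le C\sqrt{n\ell}\,(1/n+Lv_0^2)R=o(R).$$

*Removing the dependence on $\tilde\Omega$.* By (4), $W\tilde M^T=G\Gamma_x^{1/2}-H$, where $H=G\Gamma_x^{1/2}E\tilde A$. The columns of $H$ have norm at most $C\sqrt\ell$, and $\|H\|\le C\nu\sqrt d$. So every vector $b$ satisfies
$$\|Hb\|^2\le C\ell\min\big\{\|b\|_1^2,\ \sqrt{d/n}\,\|b\|_1\|b\|\big\}.$$
Apply the first bound to the columns of $\Delta_0+\Delta_2$ and the second to those of $\Delta_1$. This gives $\|H\Delta\|_F^2=o(R)$.

Define
$$T_\Delta=\Gamma_x^{1/2}\Delta D^{1/2}\big(I+D^{1/2}(\Omega_x+\Delta)D^{1/2}\big)^{-1/2}$$
on the deterministic set $\{\|\Delta\|\le B,\ \Omega_x+\Delta\succeq-I/(2\sigma^2)\}$. This set contains every $\Delta$ under consideration. On it, $T_\Delta$ is bounded and Lipschitz in spectral norm, and $n\|T_\Delta\|_F^2\le CR$.

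Since $\|E\|=o(1)$, replacing $\tilde\Omega$ by $\Omega_x$ changes $A$ and $\tilde\Gamma$ by factors $1+o(1)$ in the semidefinite order. Therefore
$$Q(\Delta)\le(1+o(1))\big|\|GT_\Delta\|_F^2-n\|T_\Delta\|_F^2\big|+o(R).$$

*Large $R$.* Fix $r\ge L$, and apply (6) to the matrices $T_\Delta$ with $R(\Delta)\le r$. Take $\alpha=C$, $\beta=C\sqrt r$ and $x=r^{3/4}$. We bound $\mathcal J$ by covering the parts of $\Delta$ separately.

The part $\Delta_2$ has $\log\mathcal N(u)\le C(r/L)\log(Cd/u)$, so it contributes $C\sqrt{r\ell/L}=o(\sqrt r)$. With no phantom hub, Lemma 3(i) and (10) show that $\Delta_0+\Delta_1$ contributes at most $C\sqrt{r/\ell}$. Thus $\mathcal J=o(\sqrt r)$ in this case.

In general, use Lemma 3(i) for $\Delta_0$ and Lemma 3(ii) for $\Delta_1$. This gives $\mathcal J\le\{C(v_0\sqrt d)^{1/2}+o(1)\}\sqrt r$.

In both cases the failure probability is at most $2e^{-c\sqrt r}$. A union bound over $r=L,2L,4L,\dots$ finishes the proof. ∎

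Lemmas 4 and 5 prove parts (a) and (d). The exact constant enters in the next step.

*Proof of part (b).* Put $\lambda=(1+\epsilon/2)\kappa$. Both $\kappa/\lambda$ and $\lambda v_0$ are at most $1-c$.

**Step 1: a bound for all possible imputed hubs.** For $1\le k\le n$, let $Y=(y_1,\dots,y_k)$ range over the $n\times k$ matrices with entries in $d^{-2}\mathbb Z\cap[-d,d]$. There are at most $e^{4nk\ell}$ of them. Choose $C_2$ with $m(C_2\sqrt\ell)\le1$, and define
$$K_Y=\big\{H\in\mathbb R^{n\times d}:\ \|y_j^TH\Gamma_x^{1/2}\|_\infty\le\min(\lambda,\,C_2\sqrt\ell\,\|y_j\|)\text{ for all }j\big\}.$$
Let $Z=G-\operatorname{proj}_{K_Y}G$, and let $\Pi$ be the projection onto the column space of $Y$. Both $Z=\Pi Z$ and $\Pi G$ are odd 1-Lipschitz functions of $G$. By Lemma 1 and (3),
$$\mathbb E\|Z\|_F^2\le\sum_j\big\{m(\lambda/\|y_j\|)+1\big\}\le\frac{\kappa^2}{\lambda^2\sigma^2}\|Y\|_F^2+k,$$
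with the convention $m(\infty)=0$.

Now apply Gaussian concentration, Lemma 2 and a union bound. With high probability, for all $k$ and $Y$, both $H\in\{Z,\Pi G\}$, and all $\|\Delta\|\le B$,
$$\|Z\|_F\le\frac{\kappa}{\lambda\sigma}\|Y\|_F+C\sqrt{nk\ell},\tag{11}$$
$$\|H\Gamma_x^{1/2}\Delta\|_F\le C\big(\sqrt k\|\Delta\|_F+\sqrt\ell\|\Delta\|_{1,2}+\sqrt{nk\ell}\big).\tag{12}$$

**Step 2: deleting the hubs.** Let $\Omega\in\mathcal P$ have set of phantom hubs $J$, with $1\le k=|J|\le n$. Obtain $\Omega'$ by deleting all off-diagonal entries in the rows and columns of $J$. Then $\Omega'\in\mathcal P$, and $\Omega'$ has no phantom hub. Put $\Delta'=\Omega'-\tilde\Omega$ and $R'=R(\Delta')$.

Let $\Lambda$ be the sum of $\rho(\omega_{ij})$ over the ordered pairs $(i,j)\notin S$ that meet $J$. Then $\Lambda\ge kh$. Below, $\zeta$ denotes non-negative quantities with $\zeta^2=o(\Lambda+R')$. In particular, $\sqrt{nk\ell}$ is such a quantity.

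By (7), the penalty of $\Omega$ exceeds that of $\Omega'$ by at least $(1-o(1))\Lambda$.

Next, $\det\Theta=\det\Omega/\det(I+D^{1/2}\Omega D^{1/2})$. Fischer's inequality gives $\det\Omega\le\det\Omega'$. The denominator is at least its principal minor on $J^c$, because the Schur complement is at least $I$. Hence $\log\det\Theta\le\log\det\Theta'+k\log(1+\sigma^2B)$. So
$$F(\Omega)-F(\Omega')\ge\operatorname{tr}\big(W(\Theta-\Theta')W^T\big)+\Lambda-\zeta^2.\tag{13}$$

**Step 3: a dual bound.** Let $(X,U)$ solve (1) for $\Omega$, and let $U_J$ consist of the columns of $U$ in $J$. Let $V$ be any $n\times d$ matrix whose columns in $J$ vanish. Then
$$\operatorname{tr}\big((X-V)\Omega(X-V)^T\big)\ge0,\qquad\|U-V\Omega'D^{1/2}\|_F^2\ge\|U_J\|_F^2.$$
Expand these inequalities, add them, and use $X+UD^{1/2}=W$. With $\mathcal C=2\sum_{j\in J,\,i\notin J}\omega_{ij}(Xe_j)^TVe_i$, this gives
$$\operatorname{tr}(W\Theta W^T)\ge\|U_J\|_F^2+\mathcal C+2\operatorname{tr}(W\Omega'V^T)-\operatorname{tr}(V\Gamma'^{-1}V^T).$$
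Completing the square,
$$\operatorname{tr}\big(W(\Theta-\Theta')W^T\big)\ge\|U_J\|_F^2+\mathcal C-\|(WM'^T-V)\Gamma'^{-1/2}\|_F^2.\tag{14}$$

Let $Y$ consist of the columns of $X$ in $J$, rounded to the grid of Step 1. This is possible because $\|X\|\le C\sqrt d$. Put $a=\|Y\|_F/\sigma$. Take $V$ to be
$$(I-\Pi)WM'^T+(\Pi G-Z)\Gamma_x^{1/2}$$
with its columns in $J$ set to zero.

**Step 4: the three terms of (14).** First, $\|U_J\|_F\ge\|X_J-W_J\|_F/\sigma\ge a-\zeta$. So $\|U_J\|_F^2\ge a^2-2a\zeta$.

Second, $\|V\|_F\le C\sqrt{nd}$, so replacing $Xe_j$ by its rounded version $y_j$ changes $\mathcal C$ by $O(1)$. Since $G-Z\in K_Y$,
$$|y_j^TVe_i|\le\min(\lambda,\,C_2\sqrt\ell\,\|y_j\|).$$
Use the first bound on the false entries of magnitude at most $Lv_0$. They contribute at most $\lambda v_0\Lambda$ to $|\mathcal C|$. The other non-zero entries number at most $\Lambda/L+Ck\le C\Lambda/L$, and each row of $\Omega$ has norm at most $B$. By the second bound and Cauchy–Schwarz, they contribute at most $Ca\sqrt{\ell\Lambda/L}$. Thus
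$$\mathcal C\ge-\lambda v_0\Lambda-a\zeta-\zeta^2.$$

Third, put $\Delta_x=\Omega'-\Omega_x=\Delta'+E$. Outside the columns in $J$, (4) gives
$$WM'^T-V=Z\Gamma_x^{1/2}-\Pi G\Gamma_x^{1/2}\Delta_xA'.$$
On $J$, the matrix $M'$ is diagonal, so those columns of $WM'^T-V$ have Frobenius norm at most $C\sqrt{nk}$.

The matrix $\Gamma'^{-1}$ is block diagonal with respect to $J$, and
$$\Gamma'^{-1}-\Gamma_x^{-1}=\Delta_x(I+D\Omega')+\Omega_xD\Delta_x.$$
This identity gives $\|Z\Gamma_x^{1/2}\Gamma'^{-1/2}\|_F\le\|Z\|_F+C\|Z\Gamma_x^{1/2}\Delta_x\|_F$.

By (10), $\ell\|\Delta'\|_{1,2}^2=o(R')$. Also $k\|E\|_F^2+\ell\|E\|_{1,2}^2\le Ckd\ell^2/n=o(\Lambda)$. So (11), and (12) with $\Delta=\Delta_x$, give
$$\|(WM'^T-V)\Gamma'^{-1/2}\|_F\le(\kappa/\lambda)a+C\sqrt k\,\|\Delta'\|_F+\zeta.$$

**Step 5: conclusion.** Insert these three bounds into (13) and (14). The cross terms are absorbed by $(1-\kappa^2/\lambda^2)a^2$, using Young's inequality. Since $k\|\Delta'\|_F^2\le(k/n)R'$, we are left with
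$$F(\Omega)-F(\Omega')\ge(1-\lambda v_0-o(1))\Lambda-(Ck/n+o(1))R'.$$
Lemmas 4 and 5 give $F(\Omega')-F(\tilde\Omega)\ge(c_1-o(1))R'$. If $k\le cn$ with $c$ small, the sum of these two bounds is strictly positive. The case $k=0$ is part (a). ∎

*Proof of part (c).* Suppose $F(\Omega)\le F(\tilde\Omega)$. The matrix $W\tilde M^T\Delta$ has rank at most $n$ and norm at most $C\sqrt d$, and $A\preceq D$. So $Q(\Delta)$ is at most $Cd$ times the sum of the $n$ largest error variances. By (9), $R(\Delta)\le Cnd/\ell^7$.

Each phantom hub contributes at least $d/\ell^6$ to $R(\Delta)$, so there are at most $Cn/\ell$ of them. Part (b) gives $\Omega=\tilde\Omega$. ∎
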